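\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\X{\mathcal{X}}
\def\A{\mathcal{A}}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}
\def\tO{\widetilde{O}}

\title{The Communication Complexity of\\ Distributed $\X$-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed $\X$-armed bandit problem, $m$ players with $n$ noisy evaluations each look for the maximum of an unknown function. We ask what they can achieve if all of them together may broadcast only $B$ bits. We determine the minimax loss and the minimax cumulative regret, up to logarithmic factors, for every number of players and every budget above a polylogarithmic one. Players who never speak turn out to be useful: in a polynomial range of $m$, a polylogarithmic number of bits in total gives a speed-up of $m$, up to logarithmic factors. Outside this range we find the exact exponent of the number of bits required. Optimal cumulative regret can need polynomially many bits even when optimal loss needs only polylogarithmically many. The algorithm publishes a random sample of the confidence set, and each player rebuilds a random part of the rest. The lower bounds hold for any number of communication rounds.
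\end{abstract}

\section{Introduction}

An $\X$-armed bandit is an unknown function $f:\X\to[0,1]$ that can be evaluated only with noise. The difficulty of maximizing it is described by the near-optimality dimension $d$, which is at most the dimension $D$ of the arm space. With $n$ evaluations, one player can find a point whose loss is about $n^{-1/(d+2)}$ \cite{kleinberg,bubeck}.

Chen, Liu, Zhang and Li \cite{chen} showed that $m$ players who broadcast to each other reach a loss of about $(mn)^{-1/(d+2)}$. We call this a \emph{linear speed-up}. They measured communication by the number of rounds and by the amount of data. Their algorithm has logarithmically many rounds, but every player broadcasts about
\[
K=(mn)^{d/(d+2)}
\]
values, one for each cell that may still contain the optimum. Their aim was the largest speed-up at an acceptable communication cost, and they left the case of cumulative regret open.

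This paper gives the whole trade-off between speed-up and amount of communication, for both objectives (Theorems \ref{thm:upper} and \ref{thm:lower}). Its simplest consequence is the price of a linear speed-up. Let $s=0$ stand for the loss and $s=1$ for the cumulative regret, and put $D_s=d+2-s$. The total number of bits that is necessary and sufficient has the exponent of
\begin{equation}\label{eq:bstar}
B_s^*=\begin{cases}
m & \text{if } m>K,\\[2pt]
\max\big\{1,\ m\,(m/K)^{D_s/(D-D_s)}\big\} & \text{if } m\le K \text{ and } D>D_s,\\[2pt]
1 & \text{if } m\le K\text{ and } D\le D_s,
\end{cases}
\end{equation}
in place of $mK$ (Theorem \ref{thm:linear}). Here $m\le K$ means $m\le n^{d/2}$. In that range the cost can be far below one bit per player. If $D\le D_s$, it jumps from polylogarithmic to linear in $m$ as $m$ crosses $n^{d/2}$, while for larger $D$ its exponent grows continuously. The critical dimension is $d+2$ for the loss and $d+1$ for the regret. So two objectives with the same serial rate have different communication complexities.

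The reason for these formulas is that the players cannot afford to share the set of promising cells. They can share a sample of $B$ such cells, which cuts the remaining search into about $B$ pieces of bounded size. Inside a piece each player works alone, and it must be lucky at several scales in a row to reach the optimum. We find the best way to take these chances, and we prove that no other use of the bits does better.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:problem} defines the problem. The algorithm is in Section \ref{sec:alg} and the results are in Section \ref{sec:analysis}. Section \ref{sec:examples} gives examples and Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The serial theory is due to Kleinberg, Slivkins and Upfal \cite{kleinberg} and Bubeck et al.\ \cite{bubeck}. The closest work to ours is \cite{chen}, from which we take the model, the level-order traversal and the elimination threshold. Li et al.\ \cite{fedpne} obtain the centralized cumulative regret in a federated model and report a communication cost of order $mn^{d/(d+2)}$. They argue that this dependence on $n$ is unavoidable. Their clients may have different objectives, whereas our players share one. Feng, Huang and Wang \cite{blin} study the number of batches for Lipschitz bandits, and Lyu and Huang \cite{lyu} study its trade-off with memory. For finitely many arms, Hillel et al.\ \cite{hillel} and Tao, Zhang and Zhou \cite{tao} relate speed-up to rounds, using random subsets of arms for each player. Wang et al.\ \cite{wang} reach near-optimal regret with point-to-point communication nearly linear in $m$. To our knowledge, none of these works determines the rate for $\X$-armed bandits under a budget of broadcast bits.

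Load balancing in parallel tree search is a classical subject \cite{karp,wu}. Our random thinning of the tree is in the spirit of Knuth \cite{knuth} and Purdom \cite{purdom}, and dividing work by a random sample goes back to samplesort \cite{frazer}. Lemma \ref{lem:one} adapts arguments from distributed estimation \cite{shamir,braverman,han}. Lemma \ref{lem:key} treats the transcript as advice and gives up a few coordinates to neutralize it, an idea from presampling in cryptography \cite{unruh,coretti}. It also uses a multiplicative change of measure by Hellinger distance, as in \cite{foster}.

\section{Problem and Assumptions}\label{sec:problem}

At step $t=1,\dots,n$, player $p=1,\dots,m$ evaluates a point $x_{p,t}$ and receives an independent reward in $[0,1]$ with mean $f(x_{p,t})$. A reward $r$ can be replaced by a coin of bias $r$, so we take the rewards to be Bernoulli.

After each step, every player either stays silent or broadcasts a string of bits. Its decisions depend on its own rewards, on the messages of earlier steps, and on shared randomness. Silence is free, and everybody learns the time and the sender of each message. The channel carries $B\ge1$ bits \emph{in total}: bits are ordered by time and then by sender, and only the first $B$ are delivered. The \emph{transcript} $\Pi$ lists the delivered bits with their times and senders. With $\Lambda=\ln(3mn)$, there are at most $(2mn+1)^B\le e^{B\Lambda}$ transcripts.

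The output $x(n)$ is a function of $\Pi$ and the shared randomness. Let $f^*=f(x^*)$ be the maximum of $f$. The \emph{loss} and the \emph{average regret} are
\[
R^{(0)}=f^*-f(x(n)),\qquad R^{(1)}=\frac1{mn}\sum_{p=1}^m\sum_{t=1}^n\big(f^*-f(x_{p,t})\big).
\]

\subsection{The Covering Tree}

We are given an infinite binary tree of nonempty measurable cells. The root is $\X$, and the two children of a node partition it. A node $v$ has a depth $|v|$ and a representative point $x_v\in v$. The nodes that contain $x^*$ are called \emph{optimal}.

\subsection{Assumptions}

Fix $\nu_1>0$ and $0<\rho<1$, and write $\varepsilon_h=\nu_1\rho^h$. Define $D$ by $\rho^{-D}=2$. For Lipschitz functions on a cube that is halved along each axis in turn, $D$ is the usual dimension. Fix also $0\le d\le D$ and $C\ge1$.

\begin{assumption}[Local smoothness]\label{as:1}
Every optimal node $v$ has $f(x_v)\ge f^*-\varepsilon_{|v|}$.
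\end{assumption}
\begin{assumption}[Near-optimality dimension]\label{as:2}
For every $h$, at most $C\rho^{-dh}$ nodes $v$ of depth $h$ have $f(x_v)\ge f^*-6\varepsilon_h$.
\end{assumption}

These are the two consequences of the metric assumptions that are used in \cite{chen}. Stating them on the tree follows \cite{grill}. Let $\mathcal F$ be the class of functions that satisfy both. The parameters $\nu_1,\rho,d,C$ are known. Constants, including those in $\lesssim$ and $\asymp$, may depend on them. The symbols $\tO$ and $\widetilde\Omega$ also hide constant powers of $\Lambda$.

\subsection{The Rate}

Let $\gamma=1-d/D$, with $\gamma^0=1$. For $s\in\{0,1\}$ and integers $L\ge1$, let
\[
a_L=(d+2)(1+\gamma+\dots+\gamma^{L-1})+s(1-\gamma^{L-1}).
\]
\begin{definition}\label{def:rate}
Let $B\le m$. If $B\ge n^{d/2}$, put $\Phi_s(m,n,B)=\max\{(Bn)^{-1/(d+2)},\,s/n\}$. If $B<n^{d/2}$, which forces $d>0$, put
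\[
\alpha=\ln\frac mB,\qquad \beta=\ln\frac{n}{B^{2/d}},\qquad
Y=\min\Big\{\frac\beta2,\ \min_{L\ge1}\frac{\alpha+L\beta}{a_L}\Big\},
\]
and $\Phi_s(m,n,B)=B^{-1/d}e^{-Y}$. For $B>m$, put $\Phi_s(m,n,B)=\Phi_s(m,n,m)$.
\end{definition}

The term $\beta/2$ gives $n^{-1/2}$, the smallest difference that one player can detect. The term $L=1$ gives the centralized rate $(mn)^{-1/(d+2)}$. The term $L$ in general comes from functions on which a player has to be lucky $L$ times.

\section{Algorithm}\label{sec:alg}

The algorithm takes nominal values $n$ and $B\le m$ and exceeds them by powers of $\Lambda$. We correct for this in Theorem \ref{thm:upper}. Let $\Gamma$ be a sufficiently large constant multiple of $\Lambda$, rounded up, and let $\tau_i=\lceil\Gamma\varepsilon_i^{-2}\rceil$.

The tree is visited in levels $h=0,\dots,H$, and level $h$ produces a public threshold $\theta_h$. To \emph{score} a node $v$ of depth $j$, we average $\tau_i$ fresh evaluations of $x_v$ for each $i=0,\dots,j$ in turn. If the $i$-th average is below $\theta_i$ for some $i<j$, we stop and the score is $-\infty$. Otherwise the score is the last average. The node \emph{passes} if its score is at least $\theta_j$. Level $h$ sets $\theta_h=\hat\mu_h^*-3\varepsilon_h$, where $\hat\mu_h^*$ is the best score found at depth $h$. The output is the representative point of the best node of level $H$.

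\paragraph{Large budgets, $B\ge n^{d/2}$.}
Let $H$ be the largest integer with $\rho^{-(d+2)H}\le Bn$. Level $0$ scores the root, and level $h$ scores the children of the nodes that passed at level $h-1$. For each $i$, the evaluations required for the $i$-th averages are listed node by node and divided into $B$ consecutive blocks of nearly equal length. Each block goes to a different player, who broadcasts one count for each node in it. This is the method of \cite{chen} with the work divided differently.

\paragraph{Small budgets, $B<n^{d/2}$.}
Let $y_h=h\ln(1/\rho)-(\ln B)/d$, and let $H$ be the largest $h$ with $y_h\le Y$. Then $\rho^H\asymp\Phi_s$. One player can afford to score about
\[
w_h=n\rho^{2h}=e^{\beta-2y_h}\ge1
\]
nodes of depth $h\le H$, so it must drop nodes at random. The probability of surviving to depth $h$ is $q_h=e^{-\lambda(y_h)}$, where
\begin{gather*}
\lambda(y)=\max\Big\{0,\ \max_{L\ge1}F_L(y)\Big\},\\
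F_L(y)=(d+2)(1+\dots+\gamma^{L-1})y-L\beta+s(Y-\gamma^{L-1}y).
\end{gather*}

The players share a set $P$ of \emph{published} nodes, closed under taking ancestors. Its \emph{frontier} consists of the $|P|+1$ unpublished nodes all of whose proper ancestors are published. Each real player simulates $\Gamma^8$ virtual ones. Put
\[
M=\Gamma^8m,\qquad J=2\Gamma^4B,\qquad r_h=\frac{\Gamma BJ\rho^{dh}}{Mq_h}.
\]
The procedure is Algorithm \ref{alg:1}. It gives up if the frontier exceeds $J$ nodes or if a level finds no finite score.

\begin{algorithm}[tb]
\caption{Search from a published sample.}\label{alg:1}
\begin{algorithmic}
\STATE $P\leftarrow\emptyset$
\FOR{$h=0$ to $H$}
\FOR{each of the $M$ virtual players, independently}
\STATE choose each frontier node $o$ with probability $q_{|o|}/J$; if none is chosen, stay idle in this level
\STATE $S_{|o|}\leftarrow\{o\}$
\FOR{$j=|o|$ to $h-1$}
\STATE if $|S_j|>\Gamma^4w_j$, stay idle for the rest of this level
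\STATE score the nodes of $S_j$
\STATE form $S_{j+1}$ by keeping each child of a passing node independently with probability $q_{j+1}/q_j$
\ENDFOR
\STATE score the nodes of $S_h$
\STATE if $|o|<h$, with probability $\min\{1,r_h|S_h|\}$ \emph{report} a uniform node of $S_h$
\ENDFOR
\STATE add the reported nodes and their ancestors to $P$
\STATE find the best score $\hat\mu_h^*$ at depth $h$ and its node; $\theta_h\leftarrow\hat\mu_h^*-3\varepsilon_h$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The best score is found in rounds $i=0,\dots,\lceil\log_2M\rceil$. In round $i$, a virtual player with index in $(2^{i-1},2^i]$ announces its best score and node if that score is finite and strictly exceeds all those announced in earlier rounds.

\section{Analysis}\label{sec:analysis}

We state the results here and prove them in the appendix. The first lemma lets us ignore logarithmic factors in the resources.

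\begin{lemma}\label{lem:rate}
Only the indices $L$ with $a_L>2L$ matter in Definition \ref{def:rate}, and they are bounded by a constant $L_0$. The function $\ln\Phi_s$ is Lipschitz in $(\ln m,\ln n,\ln B)$, and $n\Phi_s$ is nondecreasing in $n$.
\end{lemma}

\subsection{Upper Bound of the Loss and the Regret}

A node of depth $j$ has $2^{h-j}$ descendants of depth $h$. If it has escaped publication, we also expect at most about $\rho^{-dh}/B$ of them to be promising. The next lemma says that thinning reduces the smaller of these numbers to what a player can afford.

\begin{lemma}\label{lem:schedule}
We have $1=q_0\ge q_1\ge\dots\ge q_H\ge B/m$. For $j\le h\le H$,
\begin{equation}\label{eq:schedule}
\frac{q_h}{q_j}\,\min\Big\{2^{h-j},\ \frac{\rho^{-dh}}B\Big\}\le w_h .
\end{equation}
If $s=1$, then also $q_h\,\rho^{-(d+1)h}/B\le n\Phi_1$.
\end{lemma}

A subtree beside the optimal path could still overload the players who follow that path. Such a subtree produces many candidates, so one of them is reported and the frontier moves past it. This gives the following guarantee.

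\begin{lemma}\label{lem:run}
Let $B\le m$. In either case of Section \ref{sec:alg}, the algorithm takes at most $\Gamma^{16}n$ steps and $O(\Lambda^2)$ rounds. With probability at least $1-e^{-2\Lambda}$, it broadcasts at most $\Gamma^5B$ bits and has loss $O(\Phi_s)$. If $s=1$, the evaluations made for scoring have expected total regret $\tO(mn\Phi_1)$. The same holds if $\Lambda$ is replaced throughout by a larger number.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $s\in\{0,1\}$, $n\ge\Gamma^{16}$ and $B\ge\Gamma^6$. There is an algorithm with $m$ players, $n$ steps, $B$ bits and $O(\Lambda^3)$ rounds such that
\[
\sup_{f\in\mathcal F}\E R^{(s)}=\tO\big(\Phi_s(m,n,B)\big).
\]
\end{theorem}

\subsection{Lower Bound of the Loss and the Regret}

Let $c_0=\min\{\nu_1,1/4\}$. For a subtree $T$ containing the root, let $h_T(x)\le\infty$ be the supremum of the depths of the nodes of $T$ that contain $x$. Put
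\[
f_T(x)=\tfrac34-c_0\rho^{h_T(x)}\in[\tfrac12,\tfrac34].
\]
Adding a \emph{peak} at a leaf $v$ means adding to $T$ all nodes that contain $x_v$.

\begin{lemma}\label{lem:class}
If $T$ has a peak and $O(\rho^{-dh})$ nodes at each depth $h$, then $f_T\in\mathcal F$, provided that $C$ is a large enough constant.
\end{lemma}

In the rest of this section we assume $C\ge C_0(\nu_1,\rho,d)$, so that Lemma \ref{lem:class} covers all our trees. Fix a \emph{base tree} with $K_h=2^{\max\{1,\lfloor dh/D\rfloor\}}\asymp\rho^{-dh}$ nodes at each depth $h\ge1$. It exists because $K_1=2$ and $K_{h+1}/K_h\in\{1,2\}$. Hiding one peak in it gives the simpler terms of the rate.

\begin{lemma}\label{lem:one}
Every algorithm with $B$ bits satisfies
\[
\sup_{f\in\mathcal F}\E R^{(s)}\gtrsim\max\Big\{(mn)^{-\frac1{d+2}},\ \frac sn,\ \min\big\{(n\Lambda)^{-\frac12},(nB\Lambda)^{-\frac1{d+2}}\big\}\Big\}.
\]
\end{lemma}

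For the terms $L\ge2$ we use $k$ independent \emph{chains}, slightly more than the transcript can describe. Choose depths $h_1<\dots<h_L$. Cut the base tree at depth $h_1$ and divide its leaves into $k$ groups of size $\kappa_1=K_{h_1}/k$. Group $i$ holds the stage-$1$ \emph{candidates} of chain $i$. For $j=1,\dots,L-1$, choose a \emph{needle} $v_{i,j}$ uniformly among the stage-$j$ candidates of chain $i$, and add all its descendants down to depth $h_{j+1}$. The $\kappa_{j+1}=2^{h_{j+1}-h_j}$ new leaves are the candidates of stage $j+1$.

Let $g=f_T$ for the resulting random tree. The hard function will be $g$ with a peak at one random stage-$L$ candidate. Until this peak is found, all chains look alike.

For $\A\subseteq[k]$, let $V_j(\A)$ be the union of the stage-$j$ candidates of the chains in $\A$, and let $U_j(\A)$ be the union of their needles. Let $N^t(U)$ count the evaluations in $U$ by all players during the first $t$ steps. Put
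\[
\eta_j=(1+n\rho^{2h_j})/\kappa_j .
\]
When it is small, $\eta_j$ is roughly the chance that a lone player finds a stage-$j$ needle. The next lemma shows that the team pays this factor on most chains, whatever it communicates.

\begin{lemma}\label{lem:key}
There is a constant $A_0$, depending only on $L$, with the following property. Let $k\ge B\Lambda$, $j<L$ and $\kappa_j\ge A_0$, and run any algorithm on $g$. With probability at least $1-3e^{-k}$, for every $t\le n$ and every $\A'\subseteq[k]$ there is $\A\subseteq\A'$ with $|\A'\setminus\A|\le k/(10L)$ and
\[
N^t\big(U_j(\A)\big)\le A_0\,\eta_j\,N^t\big(V_j(\A)\setminus U_j(\A)\big)+A_0kn .
\]
\end{lemma}

These factors multiply over the stages. An algorithm with small regret must also spend little time outside the needles of stage $1$, which explains the extra term in $a_L$ for $s=1$.

\begin{theorem}\label{thm:lower}
Let $s\in\{0,1\}$ and $m,n,B\ge1$. Every algorithm with $m$ players, $n$ steps and $B$ bits, and with any number of rounds, satisfies
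\[
\sup_{f\in\mathcal F}\E R^{(s)}=\widetilde\Omega\big(\Phi_s(m,n,B)\big).
\]
\end{theorem}

\subsection{Communication Cost of a Linear Speed-up}

\begin{theorem}\label{thm:linear}
Let $m$ be a fixed positive power of $n$, with $m\le n^{d+1}$ if $s=1$, and let $B_s^*$ be as in \eqref{eq:bstar}. Then $\tO(B_s^*)$ bits suffice for $\sup_{f\in\mathcal F}\E R^{(s)}=\tO((mn)^{-1/(d+2)})$. For every fixed $\delta>0$, an algorithm with at most $B_s^*n^{-\delta}$ bits misses this rate by a positive power of $n$.
\end{theorem}

If $m>n^{d+1}$, the regret of the first step alone is of larger order than the centralized rate. This is the only reason for the restriction when $s=1$.

\section{Examples}\label{sec:examples}

The table evaluates \eqref{eq:bstar} and compares it with the total amount $mK$ in \cite{chen}. Logarithmic factors are omitted.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccc|ccc}
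$d$ & $D$ & $m$ & $mK$ & bits for the loss & bits for the regret\\ \hline
$0$ & any & $n^{1/2}$ & $n^{1/2}$ & $n^{1/2}$ & $n^{1/2}$\\
$1$ & $2$ & $n^{1/2}$ & $n$ & $1$ & $1$\\
$1$ & $3$ & $n^{1/2}$ & $n$ & $1$ & $n^{1/2}$\\
$1$ & $5$ & $n^{2/5}$ & $n^{13/15}$ & $n^{3/10}$ & $n^{16/45}$\\
$1$ & $2$ & $n$ & $n^{5/3}$ & $n$ & $n$
\end{tabular}
\end{center}
The first row shows that the amount in \cite{chen} is optimal when $d=0$. In the third row, $\sqrt n$ players reach the centralized loss $n^{-1/2}$ with polylogarithmically many bits. With that budget their best average regret is $n^{-15/32}$, and reducing it to $n^{-1/2}$ takes about one bit per player.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined how the loss and the cumulative regret of distributed $\X$-armed bandits depend on the total amount of communication, up to logarithmic factors. Level-order search remains optimal at every budget, once the confidence set is replaced by a published sample.

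Our powers of the logarithm are large, and we have not tried to reduce them or tested the algorithm numerically. We also assume that the smoothness parameters are known. Finally, the savings rely on a broadcast channel in which silence is free. With point-to-point links, informing all players already costs $m$ messages, and the corresponding trade-off is not settled here.

\newpage
\appendix

\section{Upper Bound of the Loss and the Regret}

We use the following form of the Chernoff bound. If $Z$ is a sum of independent variables in $[0,b]$, then each of the inequalities
\begin{equation}\label{eq:chernoff}
Z\le2\E Z+xb,\qquad \E Z\le2Z+2xb
\end{equation}
fails with probability at most $e^{-x}$.

\subsection{Proof of Lemma \ref{lem:rate}}
\begin{proof}
If $a_L\le2L$, then $(\alpha+L\beta)/a_L\ge\beta/2$, so this index can be dropped. For $d>0$ we have $a_L\le(d+2)D/d+1$, which bounds the remaining indices. At $B=n^{d/2}$ we have $\beta=Y=0$, and both formulas give $n^{-1/2}$. Hence $\ln\Phi_s$ is continuous and piecewise linear, with finitely many pieces. Its slopes in $\ln n$ are $-1/(d+2)$, $-1$, $-1/2$ and $-L/a_L>-1/2$. All are at least $-1$.
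\end{proof}

\subsection{Proof of Lemma \ref{lem:schedule}}
\begin{proof}
Each $F_L$ is affine and increasing, with $F_L(0)\le0$ and $F_L(Y)=a_LY-L\beta\le\alpha$. So $\lambda$ is convex and nondecreasing, vanishes for $y\le0$, and has $\lambda(Y)\le\alpha$. This proves the first claim.

With $y=y_h$ and $y'=y_j$, inequality \eqref{eq:schedule} reads
\[
\lambda(y')+\min\{D(y-y'),\,dy\}\le\lambda(y)+\beta-2y .
\]
It is clear for $y\le0$, so let $0<y\le Y$. We have $F_{L+1}(y)=F_L(\gamma y)+(d+2)y-\beta$ and $F_1(y)\ge(d+2)y-\beta$. Therefore
\[
\lambda(\gamma y)+dy\le\lambda(y)+\beta-2y ,
\]
which settles all $y'\le\gamma y$ by monotonicity. For $y'\in[\gamma y,y]$, the left side is the convex function $\lambda(y')+D(y-y')$. It satisfies the bound at $y'=\gamma y$, and also at $y'=y$ because $2y\le\beta$. So it satisfies the bound in between.

If $s=1$, then $\lambda(y)\ge F_1(y)=(d+1)y+Y-\beta$. Since $\rho^{-(d+1)h}/B=B^{1/d}e^{(d+1)y_h}$, we get $q_h\rho^{-(d+1)h}/B\le B^{1/d}e^{\beta-Y}=n\Phi_1$.
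\end{proof}

\subsection{Proof of Lemma \ref{lem:run}}
\begin{proof}
In both cases $H=O(\Lambda)$, so we may assume $H+1\le\Gamma$. Call an average of $\tau_i$ evaluations \emph{accurate} if it is within $\varepsilon_i$ of its mean. By Hoeffding's inequality this fails with probability at most $2e^{-2\Gamma}$. We will exclude polynomially many (in $mn\Gamma$) events of probability $e^{-\Omega(\Gamma)}$. Their total probability is at most $e^{-2\Lambda}$ when $\Gamma/\Lambda$ is large.

\emph{Thresholds.} We maintain
\begin{equation}\label{eq:theta}
f^*-5\varepsilon_i\le\theta_i\le f^*-2\varepsilon_i .
\end{equation}
Suppose this holds for $i<h$ and all averages are accurate. Then an optimal node of depth $j$ clears every existing threshold $\theta_i$ with $i\le j$. A node that clears $\theta_i$ has gap at most $6\varepsilon_i$. Hence scoring any node of depth $j\le h$ has regret at most
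\begin{equation}\label{eq:scorecost}
\tau_0+\sum_{i=1}^j6\varepsilon_{i-1}\tau_i\lesssim\Gamma\rho^{-j}.
\end{equation}
If level $h$ scores the optimal node of depth $h$, then $f^*-2\varepsilon_h\le\hat\mu_h^*\le f^*+\varepsilon_h$. So \eqref{eq:theta} holds for $i=h$, and the best node has gap at most $3\varepsilon_h$. At $h=H$ this is the claimed loss.

\emph{Large budgets.} By induction, every level scores the optimal node. Level $h$ scores $O(\rho^{-dh})$ nodes, and $\rho^{-dh}\le(Bn)^{d/(d+2)}\le B$. Each of the $O(\Gamma^2)$ pairs $(h,i)$ therefore takes one round, $O(\Gamma n)$ steps and $O(B)$ counts of $O(\Gamma)$ bits. By \eqref{eq:scorecost}, the regret of scoring is $O(\Gamma\rho^{-(d+1)H})=O(\Gamma Bn\rho^H)$, as required.

In the rest of the proof the budget is small, and a player means a virtual player.

\emph{The invariant.} A \emph{side node} is a sibling of an optimal node. For a side node $u$ of depth $j$, run the inner loop of Algorithm \ref{alg:1} from $S_j=\{u\}$ with no size limit, and let $Z_i(u)=|S_i|$. Say that $u$ \emph{overflows at $i$} if $i$ is the first depth with $Z_i(u)>\Gamma^3w_i$. Call $u$ \emph{heavy at $i$} if this has probability greater than $1/(4\Gamma^2)$. Heaviness at $i$ depends only on $f$ and $\theta_0,\dots,\theta_{i-1}$, so it is fixed from the start of level $i$ onward. We show by induction that at the start of level $h$:
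\begin{itemize}
\item[(a)] \eqref{eq:theta} holds for all $i<h$;
\item[(b)] each earlier level had at most $\Gamma^2B$ reports;
\item[(c)] every side node that is heavy at some $i<h$ has a published parent.
\end{itemize}
Condition on a past that satisfies these. By (b), the frontier has at most $\Gamma^4B+1\le J$ nodes. The players of level $h$ are independent and identically distributed. For each player, draw in advance the score and the keeping coin of every node, so that disjoint subtrees are independent.

Let $o$ be the shallowest unpublished optimal node. It is in the frontier, and $|o|\le h$. By (c), no side node below $o$ is heavy at a depth less than $h$. By a union bound over at most $\Gamma^2$ pairs, with probability at least $3/4$ none of them overflows before depth $h$. In that case a player who starts at $o$ has $|S_i|\le1+H\Gamma^3w_i\le\Gamma^4w_i$ for all $i<h$, so it does not become idle.

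\emph{Proof of (a).} A player starts at $o$ and has favorable coins on the optimal path down to depth $h$ with probability $q_h/J$. So it scores the optimal node of depth $h$ with probability at least $q_h/(2J)$. By Lemma \ref{lem:schedule}, $Mq_h/(2J)\ge\Gamma^4/4$. Some player therefore does so, except with probability $e^{-\Omega(\Gamma)}$.

\emph{Proof of (b).} A given node of depth $j$ lies in $S_j$ with probability at most $q_j/J$. If the player's averages are accurate and $|o|<j$, all nodes of $S_j$ have parents of gap at most $6\varepsilon_{j-1}$. Here $o$ denotes that player's own starting node. By Assumption \ref{as:2},
\begin{equation}\label{eq:cloud}
\E\big[\,|S_j|\,;\ \text{accurate},\ |o|<j\,\big]\le2C\rho^{-dj}q_j/J .
\end{equation}
The expected number of reports from accurate players is thus at most $2C\Gamma B$. Now (b) follows from \eqref{eq:chernoff} with $x=\Gamma$.

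\emph{Proof of (c).} Let $o$ again be the shallowest unpublished optimal node. Let $u$ be a side node below $o$, of depth $j$, that is heavy at $h$. Since $\E Z_h(u)\le2^{h-j}q_h/q_j$, Markov's inequality gives $2^{h-j}q_h/q_j>\Gamma w_h/4\ge w_h$. So \eqref{eq:schedule} forces
\begin{equation}\label{eq:heavy}
(q_j/q_h)\,w_hB\rho^{dh}\ge1 .
\end{equation}
Consider three independent events for one player:
\begin{itemize}
\item it starts at $o$, the optimal nodes from $o$ to the parent of $u$ pass, and all coins on the way to $u$ are favorable;
\item $u$ overflows at $h$;
\item no other side node below $o$ overflows before depth $h$.
\end{itemize}
Together they have probability at least $q_j/(8J\Gamma^2)$. When they occur, the player does not become idle, $S_h$ contains more than $\Gamma^3w_h$ descendants of $u$, and $|S_h|\le2\Gamma^4w_h/\rho^2$. It then reports a descendant of $u$ with probability at least $\min\{\rho^2/(2\Gamma),\,r_h\Gamma^3w_h\}$. By $q_j\ge B/m$ and \eqref{eq:heavy}, the expected number of such reports is at least
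\[
\frac{Mq_j}{8J\Gamma^2}\min\Big\{\frac{\rho^2}{2\Gamma},\ r_h\Gamma^3w_h\Big\}\ge\min\Big\{\frac{\rho^2\Gamma}{32},\ \frac{\Gamma^2}8\Big\}.
\]
So the parent of $u$ is published, except with probability $e^{-\Omega(\Gamma)}$. This completes the induction.

\emph{Resources.} Suppose that $\Gamma$ players speak in one round of the search for the best score. Then the $\Gamma$ best players considered so far, with ties broken at random, all belong to the newest group. For rounds after the first, this group holds at most half of them. By exchangeability the event has probability at most $2^{-\Gamma}$. Every report or announcement has $O(\Gamma)$ bits. With (b), the total is $O(\Gamma^4B)$ bits, sent in $O(\Gamma^2)$ rounds.

In one level a player scores $O(\Gamma^4w_j)$ nodes of depth $j$, each with $O(\Gamma\rho^{-2j})$ evaluations. Summing over depths, levels and the $\Gamma^8$ virtual players of a real one gives $O(\Gamma^{15}n)$ steps.

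Finally let $s=1$. By \eqref{eq:scorecost}, \eqref{eq:cloud} and Lemma \ref{lem:schedule}, the expected regret of an accurate player at depth $j$ in one level is
\[
O\big(\Gamma\rho^{-j}(1+q_j\rho^{-dj}/B)\big)=O\big(\Gamma(\Phi_1^{-1}+n\Phi_1)\big)=O(\Gamma n\Phi_1),
\]
because $\Phi_1\ge n^{-1/2}$. Summing gives $\tO(mn\Phi_1)$. The excluded events add $\tO(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $B'=\min\{m,\lfloor B/\Gamma^6\rfloor\}$, and keep $\Lambda=\ln(3mn)$ throughout. For $s=0$, apply Lemma \ref{lem:run} with nominal values $\lfloor n/\Gamma^{16}\rfloor$ and $B'$, and then Lemma \ref{lem:rate}.

For $s=1$, run epochs $i=0,1,\dots$ until time runs out. Epoch $i$ lasts $\Gamma^{16}2^i$ steps and runs the algorithm with nominal values $2^i\le n$ and $B'$. A player who is not scoring evaluates the output of the previous epoch, or any point in epoch $0$. There are at most $\Gamma$ epochs. So with probability at least $1-\Gamma e^{-2\Lambda}$, all of them succeed and all messages are delivered.

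Epoch $0$ has regret $\tO(m)$. By Lemmas \ref{lem:run} and \ref{lem:rate}, epoch $i\ge1$ contributes
\[
\tO\big(m2^i\Phi_1(m,2^i,B')\big)=\tO\big(mn\Phi_1(m,n,B)\big)
\]
to the expected regret. Since $\Phi_1\ge1/n$, the claim follows.
\end{proof}

\section{Lower Bound of the Loss and the Regret}

All bounds are averages over a random function, so we fix the shared randomness and take the algorithm to be deterministic. Two Bernoulli laws with means in $[1/2,3/4]$ that differ by at most $\varepsilon$ have KL divergence at most $6\varepsilon^2$.

\subsection{Proof of Lemma \ref{lem:class}}
\begin{proof}
The peak gives $f^*=3/4$, so the gap of $x$ is $c_0\rho^{h_T(x)}$. All optimal nodes belong to $T$, which gives Assumption \ref{as:1}. Suppose that $v$ has depth $h$ and gap at most $6\varepsilon_h$. Then $h_T(x_v)\ge h-j_0$, where $j_0=\lceil\ln(6\nu_1/c_0)/\ln(1/\rho)\rceil$. So the ancestor of $v$ at depth $\max\{0,h-j_0\}$ is in $T$. There are $O(2^{j_0}\rho^{-dh})$ such nodes $v$.
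\end{proof}

\subsection{Proof of Lemma \ref{lem:one}}
\begin{proof}
Cut the base tree at a depth $h\ge1$, and let $f_0$ be its function. For each of its $K_h\ge2$ leaves $v$, let $f_v$ have a peak at $v$. Write $P_0,P_v$ for the laws of the run, and let $\varepsilon=c_0\rho^h$. The functions $f_v$ and $f_0$ differ only on $v$, by at most $\varepsilon$. Under $f_v$, every point outside $v$ has gap at least $\varepsilon$. The arms of the first step do not depend on $v$, so $h=1$ gives the term $s/n$.

Below we take $h=O(\Lambda)$. For $s=0$, the \emph{guess} is the depth-$h$ cell of $x(n)$. For $s=1$, pick $(p,t)$ uniformly with shared randomness. Let player $p$ append the depth-$h$ cell of $x_{p,t}$ to the transcript, free of charge, and call this the guess. In both cases the logarithm $b$ of the number of transcripts is $O(B\Lambda)$. Suppose that the total variation distance between the laws of $\Pi$ under $P_0$ and $P_v$ is at most $1/4$ on average over $v$. Then the guess is wrong with probability at least $1-1/K_h-1/4\ge1/4$, and so $\E R^{(s)}\ge\varepsilon/4$.

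The chain rule gives $\sum_v\KL(P_0\|P_v)\le6\varepsilon^2mn$. By Pinsker's inequality, we may take $\varepsilon$ to be a small constant times $(mn)^{-1/(d+2)}$. This gives the first term, which dominates the third if $B>m$.

For the third term, let $B\le m$ and $n\varepsilon^2\le c/\Lambda$ with a small constant $c$. Let $Z_{v,p}$ be the likelihood ratio of $f_v$ to $f_0$ for the rewards of player $p$, stopped when it first leaves $[3/4,5/4]$. Its increments are at most $5\varepsilon\le1/4$ in absolute value, so it stays in $[1/2,3/2]$.

Let $P_v'$ have density $\prod_pZ_{v,p}$ with respect to $P_0$. Under $P_v'$, a player sees $f_v$ until its ratio stops and $f_0$ afterwards. Under this law the increments of $Z_{v,p}$ have conditional means between $0$ and $20\varepsilon^2$. By Azuma's inequality, a given ratio stops with probability at most $2e^{-\Omega(1/(n\varepsilon^2))}\le1/(8m)$. Hence $P_v'$ and $P_v$ are within total variation distance $1/8$.

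The event $\Pi=\pi$ is an intersection of $m$ conditions, each on the rewards of one player. On this event, a player's arms are functions of $\pi$ and its own rewards. So the players are independent given $\Pi$. Put $z_{v,p}(\pi)=\E_0[Z_{v,p}-1\mid\Pi=\pi]$. Then
\[
P_v'(\pi)/P_0(\pi)=\prod_p\big(1+z_{v,p}(\pi)\big).
\]
We have $\E_0z_{v,p}(\Pi)=0$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. So the divergences between the laws of $\Pi$ satisfy
\begin{equation}\label{eq:klsum}
\sum_v\KL_\Pi(P_0\|P_v')\le\E_0\|z(\Pi)\|_2^2 .
\end{equation}

Fix $\pi$ and $z=z(\pi)$, and consider the $P_0$-martingale $W=\sum_{v,p}z_{v,p}(Z_{v,p}-1)$. An evaluation by player $p$ changes at most one ratio, so it changes $W$ by at most $5\varepsilon\max_v|z_{v,p}|$. Jensen's inequality and Hoeffding's lemma give
\[
P_0(\pi)\,e^{x\|z\|_2^2}\le\E_0e^{xW}\le e^{25n\varepsilon^2\|z\|_2^2x^2/2}.
\]
With $x=1/(25n\varepsilon^2)$, this yields $\|z\|_2^2\le50n\varepsilon^2\ln(1/P_0(\pi))$. Thus \eqref{eq:klsum} is at most $50n\varepsilon^2b$. The average total variation distance is at most $1/8+\sqrt{25n\varepsilon^2b/K_h}$. This is at most $1/4$ when $\varepsilon$ is a small constant times $\min\{(n\Lambda)^{-1/2},(nB\Lambda)^{-1/(d+2)}\}$.
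\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}
Generate the rewards from independent uniform variables, one for each player and step. Fix a transcript $\pi$, a time $t$ and a set $\A'$. There are at most $e^{B\Lambda}(n+1)2^k\le e^{3k}$ such triples.

The \emph{replay} of a player is its run for $t$ steps when the messages it hears are taken from $\pi$. Its rule is extended arbitrarily to inconsistent histories. Given the function, the replays are independent. For $\pi=\Pi$ they coincide with the real run. It therefore suffices to prove the claim for the replays of one fixed triple, with failure probability $3e^{-4k}$.

Condition on the needles of all stages before $j$ and on all chains outside $\A'$. Put
\[
\varepsilon=c_0\rho^{h_j},\qquad A=e^{40L},\qquad t_0=\min\big\{n,\ \lfloor\kappa_j/(48A\varepsilon^2)\rfloor\big\}.
\]
We take $A_0\ge8A$. Then $t_0\ge1$ and
\[
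\zeta:=(2+12t_0\varepsilon^2)A/\kappa_j\le1/2 .
\]

For $\A\subseteq\A'$ write $U=U_j(\A)$ and $V=V_j(\A)$. Halt each replay after its $t_0$-th evaluation in $V$. Let $\bar N$ count the evaluations of the halted replays, and let $\mu$ be its expectation given $g$. Let $g^\A$ be obtained from $g$ by deleting all proper descendants of the needles $v_{i,j}$, $i\in\A$. Let $\mu^\A$ be the expectation of $\bar N$ under $g^\A$. The function $g^\A$ is constant on $V$, and it differs from $g$ only on $U$, by at most $\varepsilon$. Under our conditioning, $\mu^\A$ depends only on the chains outside $\A$.

\emph{Step 1: choosing $\A$.} For $i\in\A$ let $Q_i^\A=\kappa_j\,\mu^\A(v_{i,j})/\mu^\A(V)$, with $0/0=0$. This variable depends only on chain $i$ and on the chains outside $\A$. Since each needle is uniform,
\[
\sum_{i\in\A}\E\big[Q_i^\A\mid\text{chains outside }\A\big]\le1 .
\]
Let $r=\lfloor k/(10L)\rfloor+1$, and consider the sum over sequences of distinct elements of $\A'$,
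\[
Q=\sum_{i_1,\dots,i_r}\ \prod_{l=1}^rQ_{i_l}^{\A'\setminus\{i_1,\dots,i_{l-1}\}} .
\]
The first $r-1$ factors depend only on the chains $i_1,\dots,i_{r-1}$. Taking expectations and summing over $i_r$, then over $i_{r-1}$, and so on, gives $\E Q\le1$.

If every $\A$ with $|\A'\setminus\A|<r$ had $\sum_{i\in\A}Q_i^\A>A$, we would have $Q>A^r\ge e^{4k}$. So except with probability $e^{-4k}$, some such $\A$ satisfies
\begin{equation}\label{eq:peel}
\mu^\A(U)\le(A/\kappa_j)\,\mu^\A(V).
\end{equation}
Choose one, as a function of $g$.

\emph{Step 2: changing the function.} Let $P$ and $P'$ be the laws of the halted replay of player $p$ under $g$ and $g^\A$. Then
\[
\sum_\omega\Big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\Big)^2\le\KL(P'\|P)\le6\varepsilon^2\,\E_{P'}\bar N_p(U).
\]
Pointwise, $P\le2P'+2(\sqrt P-\sqrt{P'})^2$, and the same holds with $P$ and $P'$ exchanged. Each player contributes at most $t_0$ to $\bar N(V)$. Summing over the players, we obtain
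\[
\mu(U)\le(2+12t_0\varepsilon^2)\,\mu^\A(U),\qquad
\mu^\A(V\setminus U)\le2\mu(V\setminus U)+12t_0\varepsilon^2\mu^\A(U).
\]
With \eqref{eq:peel}, the second inequality gives $\mu^\A(V)\le2\mu(V\setminus U)+\zeta\mu^\A(V)$, so $\mu^\A(V)\le4\mu(V\setminus U)$. The first then gives $\mu(U)\le4\zeta\mu(V\setminus U)$.

\emph{Step 3: the realized counts.} Given $g$, apply \eqref{eq:chernoff} with $x=4k$ to $\bar N(U)$ and to $\bar N(V\setminus U)$. Except with probability $2e^{-4k}$,
\[
\bar N(U)\le16\zeta\bar N(V\setminus U)+36kt_0 .
\]
If $t_0=n$, halting has no effect and $\zeta\le12A\eta_j$, so we are done. If $t_0<n$, then $n/t_0\le96A\eta_j$. A halted player has made $t_0$ evaluations in $V$ and could make at most $n$. Hence
\[
N^t(U)\le N^t(V)\le\frac n{t_0}\bar N(V)\le\frac{9n}{t_0}N^t(V\setminus U)+36kn .
\]
In both cases $A_0=864A$ suffices.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
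\begin{proof}
For $d=0$ the theorem follows from Lemma \ref{lem:one}, so let $d>0$. Let $k$ be the least power of two with $k\ge B\Lambda+100L_0$. By Lemma \ref{lem:rate}, it is enough to prove the bound with $\Phi_s(m,n,k)$.

\emph{Cases covered by Lemma \ref{lem:one}.} If $k\ge m$, then $\Phi_s(m,n,k)=\max\{(mn)^{-1/(d+2)},s/n\}$, because $a_L\le(d+2)L$. If $n^{d/2}\le k<m$, the rate is $\max\{(kn)^{-1/(d+2)},s/n\}$, and $(kn)^{-1/(d+2)}\le n^{-1/2}$. Lemma \ref{lem:one} covers both cases.

Otherwise define $\alpha,\beta,Y$ with $k$ in place of $B$. Put $Y'=Y+A_1$ for a large constant $A_1$. If $Y'>\beta/2$, then $\Phi_s\lesssim n^{-1/2}\le(nB\Lambda)^{-1/(d+2)}$, and Lemma \ref{lem:one} applies again. It also applies if the minimum in $Y$ is attained at $L=1$.

We may therefore assume that $Y'\le\beta/2$ and $a_LY=\alpha+L\beta$ with $2\le L\le L_0$. From here on, implicit constants do not depend on $A_1$.

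\emph{The instance.} Since $a_{L-1}Y\le\alpha+(L-1)\beta$, we have
\begin{equation}\label{eq:increment}
\beta\le(a_L-a_{L-1})Y=\gamma^{L-2}(D_s\gamma+s)Y\le(d+2)\gamma^{L-2}Y .
\end{equation}
As $Y<\beta/2$, this also shows that $\gamma>0$. Let $\xi_j=\gamma^{L-j}Y'$, and let $h_j$ be the largest integer with $\rho^{h_j}\ge k^{-1/d}e^{-\xi_j}$. Because $D(\xi_j-\xi_{j-1})=d\xi_j$, for all $j\le L$ we have
\[
\kappa_j\asymp e^{d\xi_j},\qquad k\kappa_j\asymp\rho^{-dh_j},\qquad
n\rho^{2h_j}\asymp e^{\beta-2\xi_j}\ge1,\qquad \eta_j\asymp e^{\beta-(d+2)\xi_j}.
\]
For large $A_1$, the depths increase strictly and every $\kappa_j$ is an integer that is at least $A_0$. By \eqref{eq:increment}, $\eta_j\lesssim1$ for $j\ge2$, and $\eta_L\lesssim e^{-A_1}$.

At a depth $h\in(h_{j-1},h_j]$ the tree has $k\kappa_j2^{h-h_j}\lesssim\rho^{-dh}$ nodes. Let $v^*$ be uniform among the $k\kappa_L$ candidates of stage $L$, and let $f$ be $g$ with a peak at $v^*$. By Lemma \ref{lem:class}, $f\in\mathcal F$.

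\emph{The run on $g$.} Let $\sigma$ be the largest $t\le n$ such that at most $mn\rho^{s(h_L-h_1)}$ evaluations of the first $t$ steps lie outside $U_1([k])$. For $s=0$ we have $\sigma=n$. The arms of step $t+1$ are determined at the end of step $t$, so $\sigma$ is a stopping time.

Apply Lemma \ref{lem:key} with $t=\sigma$ for $j=1,\dots,L-1$, starting from $[k]$ and passing each resulting set to the next stage. Note that $V_{j+1}(\A)=U_j(\A)$. With probability at least $0.9$, we obtain a set $\A$ of at least $0.9k$ chains with
\[
N^\sigma\big(V_L(\A)\big)\lesssim mn\rho^{s(h_L-h_1)}\prod_{j<L}\eta_j+kn .
\]
Since $k\kappa_L\rho^{-2h_L}\asymp kn/\eta_L$, it follows that
\begin{equation}\label{eq:ratio}
\frac{N^\sigma(V_L(\A))}{k\kappa_L\rho^{-2h_L}}
\lesssim\frac mk\,\rho^{s(h_L-h_1)}\prod_{j\le L}\eta_j+\eta_L
\asymp e^{\alpha+L\beta-a_LY'}+\eta_L\lesssim e^{-A_1}.
\end{equation}

Let $\tau=c\rho^{-2h_L}$, with a constant $c\le1/20$ that is small enough for $\tau\le n/2$. Then fix $A_1$ so large that the left side of \eqref{eq:ratio} is at most $c/10$. Given the needles, the run on $g$ is independent of $v^*$. The chain of $v^*$ is outside $\A$ with probability at most $0.1$. By Markov's inequality, the event
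\[
G=\{N^\sigma(v^*)\le\tau\}
\]
has probability at least $0.7$. For $s=0$, we add to $G$ the condition $x(n)\notin v^*$. This condition fails with probability at most $1/(k\kappa_L)\le0.1$.

\emph{The run on $f$.} Consider a hybrid run in which the first $\lfloor\tau\rfloor$ evaluations in $v^*$ follow $f$ and all others follow $g$. The KL divergence of the run on $g$ from the hybrid run is at most $6\tau c_0^2\rho^{2h_L}\le0.02$. So their total variation distance is at most $0.1$. On $G$, the hybrid run and the run on $f$ coincide up to time $\sigma$. Hence $G$ has probability at least $1/2$ under $f$.

Under $f$, points outside $v^*$ have gap at least $c_0\rho^{h_L}$, and points outside $U_1([k])$ have gap at least $c_0\rho^{h_1}$. On $G$ there are three cases.
\begin{itemize}
\item If $s=0$, the loss is at least $c_0\rho^{h_L}$.
\item If $s=1$ and $\sigma=n$, at least half of the evaluations miss $v^*$, so $R^{(1)}\ge c_0\rho^{h_L}/2$.
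\item If $s=1$ and $\sigma<n$, more than $mn\rho^{h_L-h_1}$ evaluations miss $U_1([k])$, so $R^{(1)}\ge c_0\rho^{h_L}$.
\end{itemize}
Thus $\E R^{(s)}\ge c_0\rho^{h_L}/4\ge c_0e^{-A_1}\Phi_s(m,n,k)/4$.
\end{proof}

\section{Communication Cost of a Linear Speed-up}

\subsection{Proof of Theorem \ref{thm:linear}}
\begin{proof}
If $m$ and $B$ are powers of $n$, then $\Phi_s$ is a power of $n$ and is at least $(mn)^{-1/(d+2)}$. By Theorems \ref{thm:upper} and \ref{thm:lower}, it suffices to show that for $1\le B\le m$ equality holds exactly when $B\ge B_s^*$. It holds for $B=m$, so let $B<m$.

If $m>n^{d/2}$, then $\Phi_s\ge\min\{n^{-1/2},(Bn)^{-1/(d+2)}\}>(mn)^{-1/(d+2)}$.

If $m\le n^{d/2}$, the term $L=1$ is $Y_1=(\alpha+\beta)/(d+2)\le\beta/2$. Equality holds exactly when $a_LY_1-L\beta\le a_1Y_1-\beta$ for all $L$. The increments $a_L-a_{L-1}=\gamma^{L-2}(D_s\gamma+s)$ are nonincreasing in $L$. So the condition is $(D_s\gamma+s)Y_1\le\beta$.

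Now $D_s\gamma+s=d+2-dD_s/D$. If $D\le D_s$, this is at most $2$ and the condition holds. Otherwise, substitute $\beta=(d+2)Y_1-\ln(m/B)$ and $dY_1=\ln(K/B)$. The condition becomes $(m/B)^D\le(K/B)^{D_s}$, that is, $B\ge m(m/K)^{D_s/(D-D_s)}$.
\end{proof}

\end{document}
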